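# The limit of the center-Lipschitz improvement for Newton's method on spaces with a convergence structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Newton's method (NM) on spaces with a convergence structure, under real quadratic majorants with Lipschitz constant $\ell$, center-Lipschitz constant $\ell_0<\ell$ and first-step bound $\eta$. Let $\varepsilon=\sqrt{\ell_0/\ell}$. If $\ell_0\eta>2\varepsilon/(1+\varepsilon)^2$, then for every finite radius we construct a finite-dimensional equation that satisfies the hypotheses within that radius and on which (NM) cycles. For radii of at least $1/\ell_0$, we prove convergence under a bound that is smaller by a factor of at most $1+\min\{1/16,4\varepsilon^3\}$. If the hypotheses hold on the whole of a closed cone, the threshold for convergence in norm has exact order $(\ell_0/\ell)^{1/5}$ instead. The examples use non-symmetric structures.

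*Keywords:* Newton's method; Convergence structure; Center-Lipschitz condition; Kantorovich hypothesis; Lower bound

## 1. Introduction

This paper asks how far the Kantorovich hypothesis can be weakened when Newton's method (NM) is applied to an equation

$$F(x)=0 \tag{1.1}$$

on a space with a convergence structure.

Such spaces were introduced by Meyer [11] in order to obtain norm estimates, componentwise estimates and monotone convergence from one theorem. The norm is replaced by a gauge, which need not be symmetric and may be defined only on a cone. For a quadratic majorant with Lipschitz constant $\ell$ and first-step bound $\eta$, the threshold is Kantorovich's $\ell\eta=1/2$ [10].

Our starting point is the work of Argyros and Hilout [3] (see also [1]), who added a second majorant centered at the initial point. Let $\ell_0\le\ell$ be its constant and put $\varepsilon=\sqrt{\ell_0/\ell}$. In the quadratic case their condition is [3, (5.7)]

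$$\ell_0\eta\le\frac{4\varepsilon^2}{1+4\varepsilon^2+\sqrt{1+8\varepsilon^2}}. \tag{1.2}$$

For Banach spaces they later obtained [4]

$$\ell_0\eta\le\frac{4\varepsilon}{1+4\varepsilon+\sqrt{1+8\varepsilon^2}}. \tag{1.3}$$

Further refinements, such as [2], use additional constants. In Banach spaces, (1.3) is far from necessary when $\varepsilon$ is small: Gutiérrez and Hernández [9] proved convergence when $\ell_0\eta$ is below an absolute constant, whatever $\ell$ may be (see also [5]).

We show that on spaces with a convergence structure the dependence on $\ell$ cannot be removed. Let $H$ be the supremum of the values of $\ell_0\eta$ that guarantee convergence on all structures with a real-valued gauge, when the hypotheses hold within a fixed finite radius $a\ge1/\ell_0$. Our main result is that, for $\ell_0<\ell$,

$$\frac{1}{1+\min\{1/16,\,4\varepsilon^3\}}\cdot\frac{2\varepsilon}{(1+\varepsilon)^2}\;\le\;H\;\le\;\frac{2\varepsilon}{(1+\varepsilon)^2}. \tag{1.4}$$

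In particular, $H=2\varepsilon-4\varepsilon^2+6\varepsilon^3+O(\varepsilon^4)$. Thus (1.2) can be improved by a factor asymptotic to $\sqrt{\ell/\ell_0}$, and by no more. Condition (1.3) extends to convergence structures, where it is optimal within a factor $17/16$. The only earlier obstruction known to us is the classical one: (1.1) may have no solution if $\ell_0\eta>1/2$. We do not determine $H$ exactly, and the dimension of the examples behind (1.4) depends on the data.

Section 2 fixes the setting. Section 3 proves the left inequality in (1.4), and Section 4 contains the main construction, which proves the right one. Section 5 finds the exact order of the threshold in two special cases, global hypotheses and gauges of bounded asymmetry, and gives numerical values.

## 2. Preliminaries

We use the notions of [3,11] with ordered space $\mathcal V=\mathbb R$.

**Definition 2.1.** A *convergence structure* on a real Banach space $\mathcal X$ consists of a convex cone $\mathcal D\subseteq\mathcal X$ containing $0$ and a sublinear *gauge* $/\cdot/:\mathcal D\to[0,\infty)$, such that $\|x\|\le/x/$ on $\mathcal D$ and the cone

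$$\mathcal W=\{(x,p):x\in\mathcal D,\ /x/\le p\}$$

is closed. We put $U(a)=\{x\in\mathcal D:/x/\le a\}$ and $U(\infty)=\mathcal D$. A bounded linear operator $A$ *has bound* $b$ if $A\mathcal D\subseteq\mathcal D$ and $/Ah/\le b\,/h/$ for $h\in\mathcal D$.

An inequality $/x/\le p$ always includes the assertion $x\in\mathcal D$. Since $\mathcal W$ is a closed convex cone, such inequalities can be summed in series and integrated.

Let $F$ be of class $\mathcal C^1$ on an open set containing $U(a)$, with values in $\mathcal X$, and put $T=I-F$. For $\eta>0$ and $0<\ell_0\le\ell$, we denote by (H) the following hypotheses.

- **(H1)** $/T(0)/\le\eta$.
- **(H2)** $T'(x)$ has bound $\ell_0/x/$ for $x\in U(a)$.
- **(H3)** $T'(x+y)-T'(x)$ has bound $\ell/y/$ for $x,y\in\mathcal D$ with $/x/+/y/\le a$.

These are hypotheses (3.2)–(3.5) of [3] for $L_0(p)=\eta+\ell_0p^2/2$ and $L(p)=\eta+\ell p^2/2$. As there, (NM) is

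$$x_0=0,\qquad x_{n+1}=x_n+h_n,\qquad h_n=\sum_{j\ge0}T'(x_n)^j(-F(x_n)).$$

Hence $x_1=T(0)$, and

$$x_{n+1}=T(x_n)+T'(x_n)h_n, \tag{2.1}$$

$$-F(x_{n+1})=\int_0^1\bigl(T'(x_n+th_n)-T'(x_n)\bigr)h_n\,dt, \tag{2.2}$$

the latter whenever the segment lies in the domain of $F$. In all our examples $T'(x_n)$ has spectral radius less than one, so that $h_n=-F'(x_n)^{-1}F(x_n)$.

**Remark 2.2.** Multiplying the gauge and the norm by $\ell_0$ replaces $(\eta,\ell_0,\ell,a)$ by $(\ell_0\eta,1,\ell/\ell_0,\ell_0a)$. We therefore take $\ell_0=1$ and $\ell=\varepsilon^{-2}$ in all lemmas and proofs. Note also that (H) is preserved when $\eta$ is increased.

For $\eta<1/2$, write $\eta=2\theta/(1+\theta)^2$ with $0<\theta<1$. The zeros of $\eta-u+u^2/2$ are $\varrho=1-\sqrt{1-2\eta}$ and $\varrho/\theta$. Its Newton iterates $u_n$ from $u_0=0$ satisfy $(\varrho-u_n)/(\varrho/\theta-u_n)=\theta^{2^n}$ (see [8]). The steps $\tau_n=u_{n+1}-u_n$ are therefore

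$$\tau_n=\frac{2(1-\theta)}{1+\theta}\cdot\frac{\theta^{2^n}}{1-\theta^{2^{n+1}}}\le\tau_0=\eta, \tag{2.3}$$

and they satisfy

$$\tau_n=\tfrac12\tau_{n-1}^2+\tau_n(\tau_0+\dots+\tau_{n-1})\qquad(n\ge1). \tag{2.4}$$

The following existence result is standard.

**Lemma 2.3.** *Assume* (H1), (H2), *$\eta<1/2$ and $a\ge\varrho$. Then $F$ has a zero $x^\star\in U(\varrho)$ with $/x^\star-x_1/\le\varrho^2/2$.*

**Proof.** Let $y_k=T^k(0)$, $t_0=0$ and $t_{k+1}=\eta+t_k^2/2$. Integrating (H2) along $[y_{k-1},y_k]$ gives $/y_{k+1}-y_k/\le t_{k+1}-t_k$ by induction. Since $t_k\uparrow\varrho$ and $\varrho-t_1=\varrho^2/2$, the limit of $y_k$ has the required properties. □

## 3. A semilocal convergence criterion for (NM)

Put

$$\chi=\min\Bigl\{\frac{1+\sqrt{1+8\varepsilon^2}}2,\ 1+\varepsilon^2+4\varepsilon^3\Bigr\},\qquad H_-=\frac{2\varepsilon}{2\varepsilon+\chi},\qquad H_+=\frac{2\varepsilon}{(1+\varepsilon)^2}.$$

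We majorize the iterates and the steps by separate sequences. Let $r_0=0$, $s_0=r_1=\eta$, $s_1=\ell_0\eta^2/(2(1-\ell_0\eta))$ and, for $n\ge1$,

$$r_{n+1}=\min\Bigl\{r_n+s_n,\ \eta+\frac{\ell_0}2r_n^2+\ell_0r_ns_n\Bigr\},\qquad s_{n+1}=\frac{\ell s_n^2}{2(1-\ell_0r_{n+1})}. \tag{3.1}$$

**Theorem 3.1.** *Assume* (H) *with $a\ge1/\ell_0$ and $\ell_0\eta\le H_-$. Then* (NM) *is well defined, stays in $U(1/\ell_0)$ and converges to a zero $x^\star$ of $F$. For all $n\geq0$,*

$$/x_n/\le r_n,\qquad /x_{n+1}-x_n/\le s_n,\qquad /x^\star-x_n/\le\sum_{k\ge n}s_k<\infty. \tag{3.2}$$

**Remark 3.2.** (a) We have

$$\frac{H_+}{H_-}-1=\frac{\chi-1-\varepsilon^2}{(1+\varepsilon)^2}\le\min\{1/16,\,4\varepsilon^3\}.$$

The second bound is immediate. For the first, write $(1+\sqrt{1+8\varepsilon^2})/2=1+v$ with $0<v\le1$. Then $\varepsilon^2=v(1+v)/2\ge v^2$, so the quotient is at most $v(1-v)/(2(1+v)^2)\le1/16$. Theorem 3.1 thus gives the left inequality in (1.4).

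(b) The first entry in the definition of $\chi$ gives condition (1.3), which for norms is due to [4]. The second entry is needed to match Section 4 up to a relative error $O(\varepsilon^3)$.

**Lemma 3.3.** *Assume* (H) *with $a\ge1$. If $r_k+s_k<1$ for all $k<n$, then $x_n$ and $h_n$ are defined, $-F(x_n)\in\mathcal D$, $/x_n/\le r_n$ and $/h_n/\le s_n$.*

**Proof.** The case $n=0$ is (H1). Suppose the assertion holds for $n$ and $r_n+s_n<1$. Integrating (H2) along $[0,x_n]$ gives $/T(x_n)/\le\eta+r_n^2/2$. Together with (2.1) and $x_{n+1}=x_n+h_n$, this yields $/x_{n+1}/\le r_{n+1}<1$.

By (2.2), the gauge of $-F(x_{n+1})$ is at most $\eta^2/2$ if $n=0$, by (H2), and at most $\ell s_n^2/2$ otherwise, by (H3). Summing the series for $h_{n+1}$ gives $/h_{n+1}/\le s_{n+1}$. □

**Proof of Theorem 3.1.** It suffices to show that $r_n+s_n<1$ for all $n$ and that $\sum s_n<\infty$. Lemma 3.3 then gives (3.2), and the residual bounds in its proof give $F(x^\star)=0$. Both sequences increase with $\eta$, so we may take $\eta=H_-$. Put $q=\eta/(1-\eta)=2\varepsilon/\chi$. Then $s_1=q^2/(2(1+q))$.

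Suppose first that $\chi$ equals the first entry, so that $\chi^2-\chi=2\varepsilon^2$. Then $\alpha=1/\chi<1$ satisfies $\ell(1-\alpha)=2\alpha^2$. The numbers $\sigma_n=s_n/(1-r_n)$ satisfy $\sigma_1=q^2/2=1-\alpha$ and, as long as $\sigma_n<1$,

$$\sigma_{n+1}\le\frac\ell2\Bigl(\frac{\sigma_n}{1-\sigma_n}\Bigr)^2,\qquad \frac{s_{n+1}}{s_n}\le\frac\ell2\cdot\frac{\sigma_n}{1-\sigma_n}.$$

By induction, $\sigma_n\le1-\alpha$ and $s_{n+1}\le\alpha s_n$ for $n\ge1$, as required.

Otherwise $\chi=1+v$ with $v=\varepsilon^2+4\varepsilon^3$. The first entry is at most $1+2\varepsilon^2$, so $v\le2\varepsilon^2$ and $\varepsilon\le1/4$. Put $r=1-\ell s_1/2$ and $r'=\eta+r^2/2+rs_1$. Expanding,

$$\begin{aligned}
2(1+q)^2\chi^4(r-r')&=\chi^4-8\varepsilon^2\chi^2-8\varepsilon^3\chi-1+4\varepsilon^2\\
&\ge(8\varepsilon^3-16\varepsilon^2v)+v(6v-8\varepsilon^2v-8\varepsilon^3)>0.
\end{aligned}$$

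Since $s_1<1$, the inequality $r'<r$ forces $r>0$. Hence $\eta\le r'<r<1$. Induction with the second entry of the minimum in (3.1) gives $r_n\le r'$ and $s_{n+1}\le\frac{1-r}{1-r'}s_n$ for $n\ge1$. Finally, $r_n+s_n<r+s_1<1$, because $\ell\ge16$. □

## 4. (NM) and extremal convergence structures

**Theorem 4.1.** *Let $0<\ell_0<\ell$, $0<a<\infty$ and*

$$\ell_0\eta>H_+=\frac{2\sqrt{\ell_0\ell}}{(\sqrt{\ell_0}+\sqrt\ell)^2}.$$

*Then there exist an integer $N$, a convergence structure on $\mathbb R^N$ with polyhedral cone $\mathcal W$, and $F\in\mathcal C^1(\mathbb R^N,\mathbb R^N)$ satisfying* (H), *such that* (NM) *is well defined, leaves $U(a)$ and is periodic. Every starting point sufficiently close to $0$ leads to the same cycle. If $a\ge1/\ell_0$, then $F$ has a zero in $U(a)$.*

The proof has two stages. The first produces a Newton step of very large gauge. This does not yet force an iterate out of $U(a)$, since for a non-symmetric gauge $/x_{n+1}-x_n/$ is not controlled by $/x_n/+/x_{n+1}/$. The second stage converts a large step into a large iterate.

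**Definition 4.2.** Fix $\eta$, $\ell$ and $a<\infty$. A *model* consists of a gauge on $\mathcal D=\mathbb R^N_+$ and a map $T\in\mathcal C^1(\mathbb R^N,\mathbb R^N)$ such that:

1. the gauge is a maximum of finitely many linear forms and is positive on $\mathcal D\setminus\{0\}$;
2. the $i$th component of $T$ depends only on the coordinates preceding the $i$th;
3. (H) holds.

With a small multiple of the maximum norm, a model is a convergence structure. Each $T'(x)$ is nilpotent, so all Newton iterates exist. They can be computed coordinate by coordinate from (2.1), and appending coordinates does not change the earlier ones. We call a linear form *nonnegative* if it is so on $\mathcal D$. We write $\Sigma(x)$ for the sum of the coordinates of $x$, and $t_+=\max\{t,0\}$.

Define

$$\lambda_0=1,\qquad\lambda_j=\ell^{\,2^{j-1}-1}\quad(j\ge1).$$

This sequence is nondecreasing, with $\lambda_1=1$ and $\lambda_{j+1}\le\ell\lambda_j^2$.

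**Lemma 4.3.** *Let $\eta<1/2$, $n\ge1$ and $0<s<\lambda_n\tau_n$. There exist a model, nonnegative linear forms $P,w$ and a constant $C>0$ such that*

$$s(P-Cw)\le/\cdot/\ \text{ on }\mathcal D,\qquad P(x_n)=0,\quad P(x_k)=1\ \ (k>n),\quad w(x_k)=1\ \ (k\ge n). \tag{4.1}$$

*In particular, $/x_{n+1}-x_n/\ge s$. This model satisfies* (H) *even with $a=\infty$.*

The map used below perturbs system (2.4), in which each Newton step has its own unknown. That system is the grading of binary trees by Strahler number, whose relation to (NM) is developed in [6]. We equip it with gauges that weight the $j$th step by $\lambda_j$.

**Proof.** *Step 1: the basic map.* For $\xi=(\xi_0,\dots,\xi_n)$, put $S_j(\xi)=\xi_0+\dots+\xi_{j-1}$, with $S_0=0$. Let $0<\delta<1/(n+1)$ and $c=1-(n+1)\delta$. Define a $\mathcal C^1$ map $\Gamma$ on $\mathbb R^{n+1}$ by $\Gamma_0=\eta$ and

$$\Gamma_j(\xi)=c\Bigl(\tfrac12\xi_{j-1}^2+\xi_jS_j(\xi)\Bigr)+\delta\Bigl(\xi_0\xi_j+\tfrac12(\xi_j-\xi_0)_+^2\Bigr),\qquad1\le j\le n.$$

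On each of the cones cut out by the hyperplanes $\xi_j=\xi_0$, the map $\Gamma-\Gamma(0)$ is homogeneous quadratic. Its Hessian $\beta$ there has $\beta_0=0$ and

$$\beta_j(y,h)=c\bigl(y_{j-1}h_{j-1}+y_jS_j(h)+h_jS_j(y)\bigr)+\delta\cdot\begin{cases}y_0h_j+y_jh_0,&\xi_j<\xi_0,\\ y_0h_0+y_jh_j,&\xi_j>\xi_0.\end{cases}$$

For $y,h\ge0$ we have $\beta(y,h)\ge0$ and, since $c+n\delta=1-\delta$,

$$\Sigma(\beta(y,h))\le(1-\delta)\Sigma(y)\Sigma(h). \tag{4.2}$$

Moreover, $\Gamma'(y)h=\beta(y,h)$ for the Hessian of a cone containing $y$. The difference $\Gamma'(\xi+y)h-\Gamma'(\xi)h$ is a convex combination of the finitely many vectors $\beta(y,h)$.

*Step 2: the gauges.* On $\mathbb R^{n+1}_+$ put

$$\phi_C(\xi)=\max_{0\le j\le n}\bigl(\lambda_j\Sigma(\xi)-CS_j(\xi)\bigr)\ge\Sigma(\xi).$$

As $C\to\infty$, this decreases to $\phi_\infty(\xi)=\lambda_{\iota(\xi)}\Sigma(\xi)$, where $\iota(\xi)$ is the index of the first nonzero coordinate, and $\phi_\infty(0)=0$. We claim that, for nonzero $y,h\ge0$ and each $\beta$,

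$$\phi_\infty(\beta(y,h))<\ell\,\phi_\infty(y)\phi_\infty(h),\qquad\phi_\infty(\Gamma'(y)h)<\phi_\infty(y)\phi_\infty(h). \tag{4.3}$$

Let $i=\iota(y)$ and $k=\iota(h)$. By (4.2), we only have to compare the weights.

- If $i\ne k$, then $\beta_{\max(i,k)}(y,h)>0$ and $\lambda_{\max(i,k)}\le\lambda_i\lambda_k$. Both inequalities follow.
- If $i=k=0$, then $\beta_1(y,h)>0$ and $\lambda_1=1$. Again both follow.
- Let $i=k\ge1$. If $i<n$, then $\beta_{i+1}(y,h)>0$ and $\lambda_{i+1}\le\ell\lambda_i^2$. If $i=n$, every weight is at most $\lambda_n^2$. This proves the first inequality. Since $y_i>y_0=0$, the $i$th coordinate of $\Gamma'(y)h$ is at least $\delta y_ih_i>0$, which proves the second.

It follows that for each $C$ there is a $C'\ge C$ such that, for all $y,h\ge0$ and each $\beta$,

$$\phi_{C'}(\beta(y,h))\le\ell\,\phi_C(y)\phi_C(h),\qquad\phi_{C'}(\Gamma'(y)h)\le\phi_C(y)\phi_C(h). \tag{4.4}$$

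Indeed, by homogeneity we may restrict to the compact set $\Sigma(y)=\Sigma(h)=1$. The subsets on which all inequalities (4.4) are strict are open and increase with $C'$. They cover this set, by (4.3) and $\phi_\infty\le\phi_C$.

Starting from $C_0=\lambda_n$, choose successively $C_{k+1}=(C_k)'$. On $(\mathbb R^{n+1})^{K+1}$ define

$$T(\xi^0,\dots,\xi^K)=\bigl(\Gamma(0),\Gamma(\xi^0),\dots,\Gamma(\xi^{K-1})\bigr),\qquad/(\xi^0,\dots,\xi^K)/=\max_k\phi_{C_k}(\xi^k).$$

We have $/T(0)/=\eta$, because $C_k\ge\lambda_n$. Step 1 and (4.4) give (H2) and (H3) with $a=\infty$. So this is a model.

*Step 3: the iterates.* Let $v^0=\Gamma(0)$, $v^{k+1}=\Gamma(v^k)$ and $\tau=(\tau_0,\dots,\tau_n)$. The map $\Gamma$ is monotone on the orthant. By (2.3) and (2.4), $\Gamma_j(\tau)=(c+\delta\eta)\tau_j\le\tau_j$ for $j\ge1$. Hence $v^k$ increases to a limit $v\le\tau$, with

$$v_0=\eta,\qquad v_j\bigl(1-cS_j(v)-\delta\eta\bigr)=\tfrac c2v_{j-1}^2.$$

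By induction on $j$, $v_j\to\tau_j$ as $\delta\to0$. Choose $\delta$, and then $K$, so that $\lambda_nv^K_n\ge s$.

We claim that block $k$ of $x_i$ is $v^k$ with all coordinates of index $\ge i$ replaced by zero. This is clear if $k=0$ or $i\le1$. Assume it for block $k$ and let $i\geq1$. If $i>n$, the step in block $k$ is zero, and (2.1) gives $v^{k+1}$ for block $k+1$ of $x_{i+1}$. If $i\le n$, the step in block $k$ is $v^k_i$ times the $i$th unit vector. Formula (2.1) then gives the following values for coordinate $j$ of block $k+1$ of $x_{i+1}$.

- For $j<i$ it gives $\Gamma_j(v^k)$, since $\Gamma_j$ depends only on $\xi_0,\dots,\xi_j$.
- For $j=i$ it gives $\Gamma_i(v^k)$, since $\Gamma_i$ is affine in $\xi_i$ for $\xi_i\le\xi_0=\eta$.
- For $j>i$ it gives $0$, since $\Gamma_j$ and $\partial_i\Gamma_j$ vanish when $\xi_{j-1}=\xi_j=0$ and $\xi_0=\eta$.

This proves the claim. Now (4.1) holds with $P=\xi^K_n/v^K_n$, $w=S_n(\xi^K)/S_n(v^K)$ and $C=C_KS_n(v^K)/s$. □

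**Remark 4.4.** Let $\eta<1/2$. By Lemma 4.3 and (2.3), any majorizing sequence $\{t_n\}$ that is valid for all problems satisfying (H) with given data obeys

$$t_{n+1}-t_n\ge\lambda_n\tau_n\ge\frac{2(1-\theta)}{\ell(1+\theta)}\Bigl(\frac\theta\varepsilon\Bigr)^{2^n}\qquad(n\ge1). \tag{4.5}$$

The right side is unbounded exactly when $\theta>\varepsilon$, that is, when $\eta>H_+$.

The next lemma lets us append coordinates after checking second derivatives on only part of the cone.

**Lemma 4.5.** *Let a model with nonnegative linear forms $P,w$ be given, and let $c_1,c_2>0$. Let $f_1,f_2,f_3\in\mathcal C^2(\mathbb R^N)$ satisfy $f_i(0)=0$ and $f_i'(0)=0$, and have nonnegative second partial derivatives on $\mathcal D$. Suppose that*

$$c_i(f_i-f_{i+1})''(x)[y,h]<1\qquad(i=1,2) \tag{4.6}$$

*for all $y,h\in U(1)$ and all $x\in\mathcal D$ with $P(x),w(x)\le1$. Then the model extends to a model with three more coordinates $z_1,z_2,z_3$, whose gauge dominates $c_i(z_i-z_{i+1})$ for $i=1,2$. The new components of $T$ agree with $f_1,f_2,f_3$, together with their first derivatives, wherever $P,w\le1$.*

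**Proof.** Put $Q=(P-1)_+^3+(w-1)_+^3$ and $\Theta=Q\Sigma^2$. For $x,y,h\in\mathcal D$,

$$\Theta''(x)[y,h]\ge2Q(x)\Sigma(y)\Sigma(h)\ge0.$$

The triples $(x,y,h)\in U(a)\times U(1)^2$ at which (4.6) fails form a compact set. On it $Q(x)>0$ and $y,h\neq0$, so $\Theta''(x)[y,h]$ is bounded away from zero. For large $M$, the functions $g_i=f_i+(i-1)M\Theta$ therefore satisfy $c_i(g_i-g_{i+1})''\le1$ on all of $U(a)\times U(1)^2$. Choose $\delta>0$ so that also $0\le\delta g_i''\le1$ there.

Take $g_1,g_2,g_3$ as the new components, and

$$\max\{/x/,\ \delta z_1,\ \delta z_2,\ \delta z_3,\ c_1(z_1-z_2),\ c_2(z_2-z_3)\}$$

as the new gauge. The new components vanish at $0$ together with their derivatives. Integrating the bounds on their second derivatives along segments in $U(a)$ gives (H2) and (H3) for the five new forms, with constant $1\le\ell$. □

We say that a model is in *state* $(s,m,C,b)$ at time $n$ if there are nonnegative linear forms $P,w,\omega$ satisfying (4.1) and

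$$m(w-\omega)\le/\cdot/\ \text{ on }\mathcal D,\qquad\omega(x_n)\le b. \tag{4.7}$$

Here $s,m,C>0$. In such a state, $x_n\notin U(a)$ as soon as $m(1-b)>a$. Whenever (4.1) holds, the model is in state $(s,m,C,0)$ for some $m>0$, as we see by taking $\omega=0$.

**Lemma 4.6.** *Let a model be in state $(s,m,C,b)$ at time $n$, and let $d\ge\max\{3,2C\}$ be an integer. Then it has an extension that is, at time $n+1$, in state*

$$\Bigl(\frac{s^2}3,\ \frac{ms}{3d},\ 3,\ \frac{1+3C}d+db\Bigr).$$

**Proof.** Let $\psi(t)=(1-e^{-dt})/d$. We apply Lemma 4.5 with $c_1=s^2$, $c_2=ms/(3d)$ and

$$f_1=\tfrac13w^dP^2,\qquad f_2=w^dP,\qquad f_3=w^d\bigl(P-\psi(P)\bigr)+\frac{1+3C}dw^d+d\,\omega P.$$

The function $t-\psi(t)$ is nonnegative, increasing and convex for $t\ge0$, so only (4.6) needs verification. Let $y,h\in U(1)$ and write $P_y=P(y)$, and similarly for the other forms. Letters without subscripts denote values at a point $x\in\mathcal D$ with $P,w\le1$.

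For $i=1$, using $2P-3\le-1$, $P^2-3P\le0$ and $d\ge2C$, we get

$$\begin{aligned}
3(f_1-f_2)''[y,h]&=2w^dP_yP_h+dw^{d-1}(2P-3)(w_yP_h+w_hP_y)+d(d-1)w^{d-2}(P^2-3P)w_yw_h\\
&\le2w^d\bigl[(P_y-Cw_y)(P_h-Cw_h)-C^2w_yw_h\bigr].
\end{aligned}$$

If both $P_y-Cw_y$ and $P_h-Cw_h$ are nonnegative, the bracket is at most $s^{-2}$ by (4.1). Otherwise it is at most $0$. So the left side of (4.6) is at most $2/3$.

For $i=2$, we have $w_y\le\omega_y+\min\{w_y,1/m\}$ and $P_h\le Cw_h+1/s$. Hence

$$w_yP_h\le\omega_yP_h+Cw_yw_h+\frac1{ms},$$

and likewise with $y$ and $h$ interchanged. Since $0\le\psi\le1/d$, $0<\psi'\le1$ and $\psi''<0$ on $[0,\infty)$,

$$\begin{aligned}
(f_2-f_3)''[y,h]&\le-3C(d-1)w^{d-2}w_yw_h+dw^{d-1}(w_yP_h+w_hP_y)-d(\omega_yP_h+\omega_hP_y)\\
&\le C(3-d)w^{d-2}w_yw_h+\frac{2d}{ms}\le\frac{2d}{ms}.
\end{aligned}$$

Again the left side of (4.6) is at most $2/3$.

In the extended model, take $3z_1,z_2,z_3$ as the new forms $P,w,\omega$. The two required inequalities for the gauge hold by construction. For $k\ge n$, formula (2.1) gives $z_i(x_{k+1})=f_i(x_k)+f_i'(x_k)h_k$. For $k=n$ the old forms satisfy $P(x_n)=0$, $w(x_n)=1$, $P(h_n)=1$ and $w(h_n)=0$. Therefore

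$$z_1(x_{n+1})=0,\qquad z_2(x_{n+1})=1,\qquad z_3(x_{n+1})=\frac{1+3C}d+d\,\omega(x_n).$$

For $k>n$ we have $P(x_k)=w(x_k)=1$ and $P(h_k)=w(h_k)=0$, so $3z_1(x_{k+1})=z_2(x_{k+1})=1$. □

**Proof of Theorem 4.1.** Since $H_+<1/2$, Remark 2.2 allows us to assume $H_+<\eta<1/2$. By (4.5) and Lemma 4.3, some model satisfies (4.1) with $s\ge1000$. Apply Lemma 4.6 once to make $C=3$, and then replace $\omega$ by $0$. We obtain a model in a state $(s,m,3,0)$ with $s\ge1000$ and $m>0$.

Fix $k\ge1$ and apply Lemma 4.6 another $k$ times, with

$$d_j=\tfrac1{11}\,242^{\,2^{k-j}}\qquad(j=1,\dots,k).$$

Thus $d_{j-1}=11d_j^2$ and $d_k=22$. Let $(\hat s_j,m_j,3,b_j)$ be the successive states. From $b_0=0$ and $b_j=10/d_j+d_jb_{j-1}$ we get $b_j\le11/d_j$, so $b_k\le1/2$. Also $\hat s_j/3=(s/3)^{2^j}$, whence

$$m_k=m\prod_{j=1}^k\frac{\hat s_{j-1}}{3d_j}\ge m\Bigl(\frac s{726}\Bigr)^{2^k-1}.$$

For large $k$ we have $m_k(1-b_k)>a$, so some iterate of the resulting model lies outside $U(a)$.

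Let $x_p$ be the first such iterate. Multiply $T$ by a smooth function that equals $0$ near $x_p$ and $1$ on a neighborhood of the closed set $U(a)$. This changes neither (H) nor $x_0,\dots,x_p$. Near $x_p$ we now have $F(x)=x$, so the Newton map sends a neighborhood of $x_p$ to $0=x_0$. That map is continuous near $x_0,\dots,x_{p-1}$, so all starting points close to $0$ enter the same cycle. The last assertion follows from Lemma 2.3. □

## 5. Special cases and examples

Theorem 4.1 uses two features of the setting in [3]: the radius is finite, and the gauge may be arbitrarily asymmetric. We now determine what is gained by removing either one.

**Theorem 5.1.** *Assume that $\mathcal D$ is closed and that* (H) *holds with $a=\infty$.*

(a) *If $\ell_0\eta\le\frac14(\ell_0/\ell)^{1/5}$, then* (NM) *is well defined and converges in norm to a zero of $F$.*

(b) *If $\ell_0\eta\ge15(\ell_0/\ell)^{1/5}$, there is such a problem on $\mathbb R^5$ for which* (NM) *enters a cycle of period two.*

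**Theorem 5.2.** *Let $\kappa\ge1$. Assume that $\mathcal D=\mathcal X$, that $/{-x}/\le\kappa/x/$ for all $x$, and that* (H1) *and* (H2) *hold with $a\ge1/(3\ell_0)$. Hypothesis* (H3) *is not assumed.*

(a) *If $\ell_0\eta\le\frac14\kappa^{-1/4}$, then* (NM) *is well defined, stays in $U(a)$ and converges to a zero of $F$.*

(b) *If $\ell_0\eta\ge15\kappa^{-1/4}$, there is such a problem on $\mathbb R^5$ for which* (NM) *enters a cycle of period two.*

**Proof of Theorems 5.1(a) and 5.2(a).** On $E=\mathcal D-\mathcal D$ define, for $M\ge1$,

$$N_M(z)=\inf\{/p/+M/q/:\ p,q\in\mathcal D,\ z=p-q\},\qquad\nu_M(z)=\max\{N_M(z),N_M(-z)\}.$$

The $\nu_M$ are norms, with $\|z\|\le\nu_1(z)\le\nu_M(z)\le M\nu_1(z)$. They are complete: an absolutely convergent series splits into two series in $\mathcal D$ with summable gauges, and $\mathcal W$ is closed. An operator with bound $b$ has norm at most $b$ for every $\nu_M$.

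The map $T':U(a)\to\mathcal L(E)$ is continuous for these norms, so the integrals below converge in $E$. In Theorem 5.1 this follows from (H3): if $x'-x=p-q$, compare both $T'(x)$ and $T'(x')$ with $T'(x+p)=T'(x'+q)$. In Theorem 5.2 we have $E=\mathcal X$, and $\nu_1$ is equivalent to $\|\cdot\|$ by the open mapping theorem.

Let $x^\star$ be given by Lemma 2.3 and put $e_n=x_n-x^\star$. Suppose that $x_n\in U(a)$, that $-F(x_n)\in\mathcal D$, and that $T'$ has $\nu_M$-norm at most $b<1$ on $[x^\star,x_n]$. Then $h_n$ exists and lies in the closed cone $\mathcal D$. By (2.1),

$$e_{n+1}=\int_0^1T'(x^\star+te_n)e_n\,dt+T'(x_n)(e_{n+1}-e_n), \tag{5.1}$$

and therefore

$$\nu_M(e_{n+1})\le\frac{2b}{1-b}\,\nu_M(e_n). \tag{5.2}$$

In Theorem 5.1, the conditions $x_{n+1}\in\mathcal D$ and $-F(x_{n+1})\in\mathcal D$ persist, by (2.2) and (H3).

The ratio $\varrho/\eta$ increases with $\eta$, and $\eta\le1/4$. Hence $\varrho\le0.293\cdot4\eta\le0.293$. We have $/x_1/\le\eta$ and $/x_2/\le\tau_0+\tau_1\le\varrho$, by the part of the proof of Lemma 3.3 that uses only (H1) and (H2). Lemma 2.3 and two applications of (5.2) with $b=\varrho$ give

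$$\nu_1(e_3)\le(3\varrho)^2\varrho^2/2=4.5\varrho^4<0.12\varrho. \tag{5.3}$$

In Theorem 5.2 we have $/z/\le\nu_\kappa(z)$, and $\nu_\kappa(e_3)\le4.5\kappa\varrho^4\le4.5(0.293)^4<0.034$. As long as $\nu_\kappa(e_n)\le0.034$, the segment $[x^\star,x_n]$ lies in $U(0.327)$. Since $0.327<1/3$, estimate (5.2) is then a uniform contraction. This proves Theorem 5.2(a).

In Theorem 5.1 we have $\ell\varrho^5\le(0.293)^5<0.00216$. Since $s_1\le\varrho^2/2$, formula (3.1) gives $s_2\le0.18\,\ell\varrho^4$. Lemma 3.3 gives $/h_2/\le s_2$, so by (2.1)

$$/x_3/\le\eta+\varrho^2/2+\varrho s_2\le\varrho+0.18\,\ell\varrho^5\le\min\{0.3,\ 1.01\,\ell\varrho\}.$$

The same bound holds on all of $[x^\star,x_3]$. In particular, (5.2) gives $\nu_1(e_4)\le\nu_1(e_3)$.

Let $y\in[x^\star,x_3]$. By (5.3), $y+q=x^\star+p$ for some $p,q\in\mathcal D$ with $/p/+/q/\le0.12\varrho$. For $h\in\mathcal D$, the identity

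$$-T'(y)h=\bigl(T'(y+q)-T'(y)\bigr)h-T'(x^\star+p)h$$

shows that $N_\ell(-T'(y)h)\le1.12\,\ell\varrho\,/h/$. Also $N_\ell(T'(y)h)\le1.01\,\ell\varrho\,/h/$, by (H2). Hence $\nu_\ell(T'(y)z)\le1.12\,\ell\varrho\,\nu_1(z)$ for all $z\in E$. Now (5.1) and (5.3) yield

$$\nu_\ell(e_4)\le3\cdot1.12\cdot4.5\,\ell\varrho^5<0.034.$$

Finally, if $y=p-q$ with $y,p,q\in\mathcal D$, then $T'(y)=T'(p)-(T'(y+q)-T'(y))$. So the $\nu_\ell$-norm of $T'(y)$ is at most

$$N_\ell(y)\le\varrho+\nu_\ell(y-x^\star).$$

By induction, (5.2) applies with $M=\ell$ and $b=0.327$ for all $n\ge4$. Thus $x_n\to x^\star$. □

One example proves part (b) of both theorems. Its last component contains the familiar two-cycle that shows optimality of local convergence radii (see, e.g., [7]).

**Example 5.3.** Let $0<t\le1$ and $J=[-t^4,1]$, so that $J\cdot J\subseteq J$ and $-J\subseteq t^{-4}J$. Give $\mathbb R^5$ the norm $t^4\|\cdot\|_\infty$ and the gauge with unit ball

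$$U(1)=t^{-1}J\times t^{-2}J\times t^{-3}J\times t^{-4}J\times[-t^{-4},t^{-4}].$$

Then $/{-x}/\le t^{-4}/x/$. Let $\gamma(v)=\sin^2(\pi v/2)$ for $v\le0$ and $\gamma(v)=0$ for $v\ge0$. For $x=(\xi_1,\dots,\xi_5)$ put

$$\begin{aligned}
&T_1=1,\qquad T_2=\xi_1^2,\qquad T_3=\xi_1^2-(\xi_1-\xi_2)_+^2,\qquad T_4=(\xi_3-1)_+^2-(\xi_3-1-\xi_1)_+^2,\\
&T_5=\gamma(\xi_4)\bigl(1+(1-t^4)\sin\xi_5\bigr)+\tfrac13t^4\xi_5|\xi_5|.
\end{aligned}$$

Formula (2.1) gives

$$x_1=(1,0,0,0,0),\qquad x_2=(1,1,2,0,0),\qquad x_3=(1,1,1,-1,0),$$

$$x_n=(1,1,1,0,(-1)^nt^{-4})\qquad(n\ge4).$$

Along this orbit $T'$ is triangular, with diagonal entries in $\{0,\,1-t^4,\,2/3\}$. So (NM) is well defined and cycles.

Hypothesis (H1) holds with $\eta=t$. For $x\in U(r)$ and $h=(h_1,\dots,h_5)\in U(1)$,

$$\begin{aligned}
T_2'(x)h&=2\xi_1h_1\in2rt^{-2}J,\\
T_3'(x)h&=2\min\{\xi_1,\xi_2\}h_1+2(\xi_1-\xi_2)_+h_2\in6rt^{-3}J,\\
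T_4'(x)h&=2\bigl[(\xi_3-1)_+-(\xi_3-1-\xi_1)_+\bigr]h_3+2(\xi_3-1-\xi_1)_+h_1\in6rt^{-4}J,
\end{aligned}$$

where the bracket lies between $0$ and $\xi_1$. Since $\xi_4\ge-r$, we have $\gamma(\xi_4)\le\pi r/2$ and $|\gamma'(\xi_4)|\le\pi^2r/2$. Hence $|T_5'(x)h|\le(\pi^2+\pi/2+2/3)rt^{-4}$. Thus (H2) holds with $\ell_0=15$ and $a=\infty$. Taking $t=\kappa^{-1/4}$ and using Remark 2.2 proves Theorem 5.2(b).

Now restrict the gauge to the closed cone $\mathcal D=\{\xi_1\ge0\}$. Since $T_1=1$, hypotheses (H1) and (H2) persist. For $y,h\in U(1)$, the piecewise second derivatives on $\mathcal D$ satisfy

$$\begin{aligned}
T_2''[y,h]&=2y_1h_1\in2t^{-2}J,\\
T_3''[y,h]&\in\{2y_1h_1,\ 2(y_1h_2+y_2h_1)-2y_2h_2\}\subseteq6t^{-5}\cdot t^{-3}J,\\
T_4''[y,h]&\in\{0,\ 2y_3h_3,\ 2(y_1h_3+y_3h_1)-2y_1h_1\}\subseteq6t^{-2}\cdot t^{-4}J,\\
|T_5''[y,h]|&\le(\pi^2+\pi+5/3)t^{-8}\le15t^{-4}\cdot t^{-4}.
\end{aligned}$$

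Integration along segments gives (H3) with $\ell=15t^{-5}$. Taking $t=(\ell_0/\ell)^{1/5}$ and using Remark 2.2 proves Theorem 5.1(b).

**Example 5.4.** The table lists the bounds on $\ell_0\eta$, rounded to five decimals. The first four bounds are sufficient for convergence under (H) when $a\ge1/\ell_0$. Above the last one, (NM) can cycle for every finite $a$.

| $\ell/\ell_0$ | Kantorovich | (1.2) | (1.3) | $H_-$ | $H_+$ |
|---|---|---|---|---|---|
| $4$ | 0.12500 | 0.26795 | 0.42265 | 0.42265 | 0.44444 |
| $25$ | 0.02000 | 0.06930 | 0.27129 | 0.27174 | 0.27778 |
| $100$ | 0.00500 | 0.01924 | 0.16399 | 0.16474 | 0.16529 |
| $10^4$ | 0.00005 | 0.00020 | 0.01960 | 0.01961 | 0.01961 |

When the gauge is a norm, Theorem 5.2(a) gives convergence for $\ell_0\eta\le1/4$. On the other hand, $H_+<1/4$ for $\ell\ge34\ell_0$. In that range, every criterion in $(\eta,\ell_0,\ell)$ that is valid on all convergence structures with a finite radius is strictly more restrictive than normed spaces require. The loss has order at least $\sqrt{\ell/\ell_0}$.
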